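# The Price of Wording in Guided Speculative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Speculative Inference (GSI; Geuter et al., 2025) reweights draft reasoning steps by their likelihood under a target model, so it can reject a correct step because of its wording. We determine how much can be saved if only the *meaning* of a step must follow the reward-tilted target policy. We assume that the reward depends only on the meaning, and that the draft's known distribution $q$ over $k$ meanings matches the target's up to relative error $\delta\le1/4$. The wording is worst-case. An algorithm may score strings in a fixed number of parallel passes, and it pays for each fallback that generates $m$ target steps.

For uniform $q$ and constant reward, majority voting is the optimal fallback to first order in $\delta$, and its gain is a normalized balls-into-bins gap. For every $q$ and every reward, we determine the cost of lossless sampling up to universal constants. For uniform $q$ and constant reward, this cost is $(1+o(1))\sqrt{k/m}$ as $\delta\to0$, then $m\to\infty$, then $k\to\infty$. It is at least $1-o(1)$ when $m=o(k)$, however small $\delta>0$ is.

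## 1 Introduction

Much of the latency of a reasoning model comes from generating its steps token by token. Speculative methods let a small draft model $\pi_S$ write the text, which a large target model $\pi_B$ then checks in parallel (Leviathan et al., 2023; Liao et al., 2025). GSI (Geuter et al., 2025) extends this approach to the tilted policy
$$\pi_{\beta,B}(y\mid x)\propto\pi_B(y\mid x)\,e^{\beta r(x,y)}.$$
It selects one of $n$ drafts using rewards and likelihood ratios, and falls back to a batch of target samples if the selected score is low. Its authors prove that the selection approximates $\pi_{\beta,B}$ once $n$ is large compared with $(\chi^2(\pi_B\|\pi_S)+1)e^{2\beta\|r\|_\infty}$.

This divergence compares strings, and Figure 3 of their paper shows what that can cost. The draft correctly explains the rotational symmetry of a pentagon. GSI rejects the step, and the target generates the same explanation in other words.

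One would like a version of GSI whose cost depends only on how much the two models disagree about meaning. We show that no such version exists for worst-case wording, and we determine what can be achieved instead.

**Contributions.** Let $q$ be the draft's distribution over $k$ meanings and $\tau$ its reward tilt. Suppose that the reward depends only on the meaning, and that the target's distribution over meanings is within relative error $\delta\le 1/4$ of $q$. We count fallbacks of batch size $m$, for one reasoning step and in the worst case over wording.

- We construct instances on which a fixed budget of likelihood evaluations is essentially useless (Lemma 1). Without fallbacks, the linear dependence of $n$ on the string-level $\chi^2$ is necessary even if only meanings must be correct.
- For uniform $q$ and constant reward, we find the optimal trade-off between error and fallbacks to first order in $\delta$, for all $k$ and $m$. Majority voting attains it (Theorem 1).
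- For every $q$ and every reward, the optimal lossless cost is, up to universal constants (Theorem 2),
$$\sum_z\tau_z(1-\tau_z)\Big(\delta+\min\Big\{1,\frac1{\sqrt{mq_z}}\Big\}\Big)+\max_z\frac{\tau_z(1-\tau_z)}{mq_z}.$$
- For uniform $q$ and constant reward, a lossless algorithm that falls back with probability at most $\alpha$ must generate at least $1+(k-1)(1/\alpha-1)$ target steps on average. This gives the sharp leading constant of the cost in an iterated limit (Theorem 3).

## 2 Related Work

**Test-Time Alignment.** GSI builds on soft best-of-$n$ sampling (Verdun et al., 2025). Later work obtains geometric convergence for bounded weights (Liu et al., 2026; Shin et al., 2026) and treats several proposals (Rowan & Khisti, 2026). Block & Polyanskiy (2023) and Shin et al. (2026) prove lower bounds for returning one of $n$ proposals, based on the event that a needed outcome is never proposed. That obstruction is absent here, since the draft supplies every meaning for free.

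**Semantic Speculation.** Kuhn et al. (2023) group generations into classes of equal meaning, and Wang et al. (2023) vote over final answers. Several decoders verify reasoning steps semantically (Fu et al., 2025; Dong et al., 2026; Liu & He, 2026). We grant a perfect semantic classifier and ask what it costs to reproduce the target's *distribution* over classes.

**Bernoulli Factories.** A Bernoulli factory turns tosses of an unknown coin into one toss with a prescribed function of its bias (Keane & O'Brien, 1994). Our lossless sampler uses the linear factory of Huber (2016), subtraction by complementing and scaling (Nacu & Peres, 2005), and a Bernoulli race (Dughmi et al., 2017). Repairing an approximate sampler by a rare exact correction is also a known idea; see Paes Leme & Niazadeh (2026). Other exact sampling problems over many labels are studied by Morina et al. (2022), Yan et al. (2027) and Lee (2027).

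The closest lower bound is the Cramér–Rao bound for factories (Mendo, 2019). For two equally likely meanings and sample access alone, these tools already give a cost of order $m^{-1/2}$ when $\delta$ is small, and we do not claim that exponent as new. For uniform $q$, however, the Cramér–Rao bound does not grow with $k$. We obtain the dependence on the meanings by using a second derivative for each possible output. Higher derivatives in information inequalities go back to Bhattacharyya (1946), and we handle errors by the integration by parts of van Trees (see Gill & Levit, 1995).

## 3 Background

We fix a context $x$, omit it from the notation, and consider one reasoning step.

**Meanings.** An *instance* consists of a finite set $\mathcal Y$ of steps, a meaning map $\phi:\mathcal Y\to[k]$ with $k\ge2$, and a draft $\pi_S$. Let $q$ and $p$ be the laws of $\phi(y)$ under $\pi_S$ and $\pi_B$, where all $q_z>0$. A step with meaning $z$ has reward $r_z$. Under $\pi_{\beta,B}$, the meaning therefore has law
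$$\tau_z(p)=\frac{p_ze^{\beta r_z}}{\sum_{z'}p_{z'}e^{\beta r_{z'}}}.$$
We write $\tau=\tau(q)$, $v_z=\tau_z(1-\tau_z)$ and $h_z=p_z/q_z-1$.

**Assumption 1 (Agreement in meaning).** For a known $\delta\in(0,1/4]$, the law $p$ belongs to
$$\mathcal P_\delta=\{p:\ |h_z|\le\delta\text{ for all }z\}.$$
We call such a target *admissible*.

**Access to the Models.** The algorithm knows the instance, $r$ and $\beta$. Computation, exact random numbers, and calls to the draft and reward models are free. It accesses the target in two ways, in any adaptive order.

- A *scoring pass* submits $n$ strings and returns the target's next-token distribution at every prefix of each. Up to $R$ passes are allowed, free of charge.
- A *fallback* samples target completions of $m$ chosen prefixes, which may be empty. It also returns the next-token distributions along them.

The integers $n,R,m\ge1$ are arbitrary and fixed. GSI uses $R=1$ and at most one fallback.

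**Error and Cost.** Let $Z$ be the meaning of the output and $T$ the number of fallbacks. An algorithm *attains* $(\epsilon,b,\alpha)$ if, for every admissible target,
$$\mathrm{TV}(\mathrm{Law}(Z),\tau(p))\le\epsilon,\qquad \mathbb E T\le b,\qquad \Pr(T\ge1)\le\alpha.$$
The triple is *achievable* if it can be attained on every instance with the given $q$. One may always take $\alpha\le\min\{b,1\}$.

Let $b^*(\epsilon)$ be the infimum of achievable costs at error $\epsilon$, and $\epsilon^*(b)$ the infimum of achievable errors at cost $b$. *Lossless* means $\epsilon=0$. It is enough to choose $Z$, since the algorithm can then draw drafts until one has that meaning.

If the two models were known to word each meaning identically, the lossless cost would be zero for $n\ge k$. Scoring one draft per meaning would reveal $p$, because $\pi_B(y)/\pi_S(y)=p_{\phi(y)}/q_{\phi(y)}$. Thus $b^*$ measures the price of wording.

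## 4 Speculative Inference up to Wording

We begin with the hard instances, which use a standard hidden-password construction.

**Hidden Wording.** In the instance $I_{L,\ell}$, a step is a string
$$(s,w,z)\in\{0,1\}^\ell\times\{0,1\}^L\times[k]$$
with meaning $z$. The draft chooses the opening $s$ and the wording $w$ uniformly, and independently draws $z\sim q$.

A target is given by two tables $w(\cdot)$ and $\psi(\cdot)$. It chooses $s$ uniformly and then writes $w(s)$ and $\psi(s)$. After a prefix of probability zero, its next token is uniform. These targets satisfy the coverage assumption of Geuter et al. (2025), and
$$\chi^2(\pi_B\|\pi_S)+1=2^L\sum_z p_z/q_z. \tag{1}$$

A *bounded sampler* is a randomized procedure that sees only a bounded number of batches of $m$ independent meanings from $p$, and then outputs a meaning. We define its error and cost as above, counting each batch as a fallback.

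**Lemma 1.** *Suppose that $(\epsilon,b,\alpha)$ can be attained on $I_{L,\ell}$ for every $\ell$, and let*
$$\Lambda=n(2nL)^{R-1}2^{-L}.$$
*For every $\gamma\in(0,\delta)$, some bounded sampler attains $(\epsilon+\Lambda+\gamma,\ b+\gamma,\ \alpha+\gamma)$ on $\mathcal P_{\delta-\gamma}$.*

For large $L$, an algorithm thus decides whether to fall back without learning anything about $p$. A rare fallback must then overcorrect, to make up for the occasions on which the draft goes unchecked.

**Majority Voting.** Throw $m$ balls independently and uniformly into $k$ bins, let $N_z$ be the loads, and set
$$G=\frac{k\,\mathbb E\max_zN_z-m}{k-1}\ \ge 1,\qquad \Delta=\frac{\lfloor k/2\rfloor}{k}\,\delta.$$
For uniform $q$, the number $\Delta$ is the largest value of $\mathrm{TV}(p,q)$ on $\mathcal P_\delta$.

**Theorem 1.** *Let Assumption 1 hold, with $q$ uniform and $r$ constant. For all $0\le b\le1/G$,*
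$$\big|\epsilon^*(b)-(1-bG)\Delta\big|\le bm\delta^2.$$
*The following rule meets the upper bound. With probability $1-b$, return a draft. Otherwise, fall back once and return a most frequent meaning, breaking ties uniformly.*

*If $(\epsilon,b,\alpha)$ can be attained on $I_{L,\ell}$ for a fixed $L$ and all $\ell$, then $\epsilon\ge(1-bG)\Delta-bm\delta^2-\Lambda$.*

When rewards tie, the fallback of GSI returns a uniform member of its batch. Using that in place of the vote would replace $G$ by $1$.

For $k=2$, $R=1$ and $b=0$, the last statement and (1) show that halving the draft's worst-case error requires
$$n\ge\frac\delta8\big(\chi^2(\pi_B\|\pi_S)+1\big).$$
This holds although $\chi^2(p\|q)\le\delta^2$. So the divergence in Theorem 1 of Geuter et al. (2025) cannot be replaced by a divergence between meanings, under any selection rule.

**Lossless Sampling.** At $b=1/G$, voting reduces the error to second order in $\delta$. We now remove the error altogether, for arbitrary $q$ and $r$. Define
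$$S=\sum_zv_z\min\{1,(mq_z)^{-1/2}\},\qquad \Phi=\delta\sum_zv_z+S+\max_z\frac{v_z}{mq_z}.$$

**Theorem 2.** *There are universal constants $c,C>0$ such that, under Assumption 1 and for all $k,q,r,\beta,m,n,R$,*
$$c\,\Phi\le b^*(0)\le C\,\Phi.$$
*Algorithm 1 meets the upper bound without any scoring pass. Moreover, for every $\epsilon\ge0$,*
$$b^*(\epsilon)\ge\frac S3-\frac{C\epsilon\log^2(2k)}{\delta^2}.$$

To describe the algorithm, label the meanings so that $\tau_1$ is largest, and put
$$g=\min\{1,8(1-\tau_1)\},\qquad t_z=\min\big\{\tfrac12,\max\{2\delta,(mq_z)^{-1/2}\}\big\}.$$
Partition $\{2,\dots,k\}$ into groups. Each $z$ with $mq_z\ge4$ forms its own group, of weight $\lambda_{\{z\}}=\tau_z(1+t_z)$. The remaining meanings, if any, form one group $\mathcal L$ of weight $\lambda_{\mathcal L}=2\tau(\mathcal L)$. Let $\lambda\le2(1-\tau_1)$ be the total weight.

Appendix A.4 builds two exact subroutines from target samples:

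- $\mathrm{Coin}(z,t)$ shows heads with probability $\frac12+\frac{h_z}{2t}$.
- $\mathrm{Propose}(A)$ yields each $z$ in the group $A$ with probability $\tau_z(1+h_z)/\lambda_A$, and otherwise *misses*.

> **Algorithm 1: Lossless speculative inference up to wording**
>
> 1. With probability $1-g$, return meaning $1$.
> 2. Until a meaning is returned, choose one of the following options with probability proportional to its weight.
>    - *Group $A$*, of weight $\lambda_A$. Run $\mathrm{Propose}(A)$. If it yields $z$, return $z$. If it misses, return $1$ with probability $1-g$.
>    - *Accept*, of weight $g\tau_1(1-t_1)-(1-g)\lambda$. Return $1$.
>    - *Check*, of weight $2g\tau_1t_1$. Toss $\mathrm{Coin}(1,t_1)$ and return $1$ on heads.

In the uniform case, the lower bound has an explicit form with an asymptotically sharp constant.

**Theorem 3.** *Let Assumption 1 hold, with $q$ uniform and $r$ constant.*

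*(a) If $(0,b,\alpha)$ is achievable, then*
$$\alpha\,(mb+k-2)\ge k-1.$$
*In particular, $b^*(0)\ge(k-1)/(m+k-2)$.*

*(b) For every $\rho>0$, if $k\ge k_0(\rho)$, $m\ge m_0(k,\rho)$ and $\delta\le\delta_0(k,m,\rho)$, then*
$$(1-\rho)\sqrt{\frac{k-1}m}\le b^*(0)\le(1+\rho)\sqrt{\frac{k-1}m}.$$

Apart from a rare correction, the fallback in (b) returns a meaning whose count is about *one standard deviation* above its mean. A larger excess would correct the draft more strongly, but it would introduce a second-order bias. All proofs are in Appendix A.

## 5 Examples

**Entropy of the Meanings.** Suppose $r$ is constant, $\max_zq_z\le1/2$ and $m\ge1/\min_zq_z$. Theorem 2 gives
$$b^*(0)\asymp\delta+\sqrt{e^{H_{1/2}(q)}/m},$$
where $H_{1/2}(q)=2\log\sum_z\sqrt{q_z}$ is the Rényi entropy of order $1/2$.

**Heavy Tails.** Let $r$ be constant and $q_z\propto z^{-a}$, with $k\ge m\ge2$. Splitting $S$ at $z=m^{1/a}$ gives the following rates, with constants depending on $a$. The square-root law fails for $a\le2$.

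| | $1<a<2$ | $a=2$ | $a>2$ |
|---|---|---|---|
| Order of $b^*(0)$ | $\delta+m^{-(1-1/a)}$ | $\delta+m^{-1/2}\log m$ | $\delta+m^{-1/2}$ |

**The Effect of $\beta$.** Let $q=(s,1-s)$ with $s\le1/2$, and $r=(1,0)$. Then
$$b^*(0)\asymp\tau_1\tau_2\big(\delta+(ms)^{-1/2}+(ms)^{-1}\big).$$
This expression peaks at $\beta=\log\frac{1-s}s$, where the reward balances the two meanings. It decays exponentially for larger $\beta$.

**Voting versus Losslessness.** Let $q$ be uniform and $r$ constant. For $k=2$ and $m=16$, we have $G=16\binom{16}8/2^{16}\approx3.14$. Voting on about 32% of the steps therefore removes the draft's first-order error.

For $m=\lfloor k^{0.7}\rfloor$ and $k\to\infty$, standard occupancy estimates give $G\to3$. Indeed, the expected number of bins with three balls has order $k^{0.1}$, while for four balls it has order $k^{-0.2}$. Voting then removes the first-order error with a third of the fallbacks. By Theorem 3(a), a lossless algorithm saves asymptotically nothing.

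## 6 Discussion

Agreement in meaning does allow an algorithm to skip the target. For worst-case wording, however, the saving is limited by the batch size and the spread of the meanings, even when the draft is arbitrarily accurate. Skipping also has a cost in total work: in the setting of Theorem 3, a small fallback probability $\alpha$ forces order $k/\alpha$ generated steps on average.

Our results concern a single step, and we report no experiments. The algorithms need $q$, the meaning map and a valid $\delta$. The lower bounds use models whose string-level divergence is large relative to the scoring budget, so they leave room for drafts trained to imitate the target's wording. The sharp lossless constant for small $k$ and the first-order trade-off for nonuniform $q$ remain open.

## A Proofs

For a bounded sampler, let $M=mT$ be the number of samples, $N_z$ the number of them equal to $z$, and $Q(p)$ the law of $Z$. The probability of observing a given sequence, stopping, and returning a given meaning is a constant times $\prod_zp_z^{N_z}$. Hence $Q$ is a polynomial, and we may differentiate it term by term. Wald's identities apply because $M$ is bounded.

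Since $\Lambda\to0$ as $L\to\infty$, Lemma 1 converts an achievable triple into a bounded sampler attaining $(\epsilon+\gamma,b+\gamma,\alpha+\gamma)$ on $\mathcal P_{\delta-\gamma}$, for any small $\gamma>0$.

### A.1 Proof of Lemma 1

Fix $p\in\mathcal P_{\delta-\gamma}$. Draw a random target by choosing all $w(s)$ uniformly and all $\psi(s)\sim p$, independently. Its law of meanings is the empirical distribution $\hat p$ of the $2^\ell$ values $\psi(s)$.

**Step 1: Simulation.** Call $s$ *opened* once a fallback has produced a string beginning with $s$. A *leak* occurs if a scored string begins with $(s,w(s))$ for an unopened $s$. Until a leak, no answer depends on $\psi(s)$ for any unopened $s$.

The sampler draws the table $w$ itself and runs the algorithm. At each fallback, it draws one batch from $p$ and completes any unfinished openings uniformly. At most $m$ openings are new, and it uses distinct entries of the batch as their values of $\psi$. It stops with an arbitrary output at a leak, or if more than $T_0$ fallbacks are requested. Until then, the simulated run has the same law as the run against the random target.

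**Step 2: Bounding the probability of a leak.** Before a leak, scoring reveals a prefix of $w(s)$ for each unopened $s$, namely the bits up to and including the first wrong guess. Given the algorithm's view, the unrevealed bits remain independent and uniform.

Consider the strings of pass $j$ that have an unopened $s$ and agree with its previously revealed bits. Let $D_j$ be the largest number of further consecutive correct bits in any of them. Set $D_j=0$ if there is no such string or the pass does not take place. Then
$$\Pr(D_j\ge d\mid\text{past})\le n2^{-d}.$$

Pass $j$ lengthens each revealed prefix by at most $D_j+1$. A leak therefore implies $\sum_{j\le R}D_j\ge L-R+1$. For $R\le L$, take a union bound over the ways of writing $L-R+1$ as an ordered sum of $R$ nonnegative integers:
$$\Pr(\text{leak})\le\binom L{R-1}n^R2^{-(L-R+1)}\le\Lambda.$$
For $R>L$, we have $\Lambda\ge1$ and the bound is trivial.

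**Step 3: Choosing $T_0$ and $\ell$.** Take an integer $T_0\ge\max\{1,3b/\gamma\}$. Let $E$ be the event that $\hat p\in\mathcal P_\delta$ and $\mathrm{TV}(\tau(\hat p),\tau(p))\le\gamma/3$. By Chebyshev's inequality and uniform continuity of $\tau(\cdot)$, we can choose $\ell$ so that $\Pr(E^c)\le\gamma/(3T_0)$ for all $p\in\mathcal P_{\delta-\gamma}$.

On $E$, the target is admissible. So the sampler has cost at most $b+T_0\Pr(E^c)$ and fallback probability at most $\alpha+\Pr(E^c)$. By Markov's inequality, its error is at most
$$\epsilon+\gamma/3+\Pr(E^c)+b/T_0+\Lambda\le\epsilon+\Lambda+\gamma.\qquad\square$$

### A.2 Proof of Theorem 1

**Step 1: Linearization.** Consider a bounded sampler with $\mathbb EM\le W$ along the segment from $q$ to $p\in\mathcal P_\delta$. We claim that, for every $f:[k]\to[-1,1]$,
$$\Big|\mathbb E_pf(Z)-\mathbb E_qf(Z)-\mathbb E_q\Big[f(Z)\sum_zh_zN_z\Big]\Big|\le\tfrac43W\delta^2. \tag{2}$$

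Let $p^t_z=q_z(1+th_z)$ for $t\in[0,1]$. For the $i$th sample $z_i$, put $\xi_i=h_{z_i}/(1+th_{z_i})$. Under $p^t$, this variable has mean zero and second moment at most $\delta^2/(1-\delta)\le\frac43\delta^2$. The first two derivatives of $\mathbb E_{p^t}f(Z)$ in $t$ are
$$\mathbb E_{p^t}\Big[f(Z)\sum_{i\le M}\xi_i\Big]\quad\text{and}\quad\mathbb E_{p^t}\Big[f(Z)\Big(\big(\textstyle\sum_{i\le M}\xi_i\big)^2-\sum_{i\le M}\xi_i^2\Big)\Big].$$
By Wald's identities, the second has absolute value at most $\frac83W\delta^2$. Taylor's theorem gives (2).

**Step 2: Upper bound.** Let $\mu=\mathbb E_q\max_zN_z$ for one batch. For the vote, symmetry and $\sum_zh_z=0$ give
$$\mathbb E_q\Big[\mathbf 1_{Z=z}\sum_{z'}h_{z'}N_{z'}\Big]=\frac{h_z}k\Big(\mu-\frac{m-\mu}{k-1}\Big)=G\,(p_z-q_z).$$
Apply (2) to the full rule, with $W=mb$. Its output law is within total variation $bm\delta^2$ of $q+bG(p-q)$, and the latter is at distance $(1-bG)\,\mathrm{TV}(p,q)$ from $p$.

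The vector $h$ has at most $\lfloor k/2\rfloor$ positive entries or at most $\lfloor k/2\rfloor$ negative entries. Hence $\mathrm{TV}(p,q)\le\Delta$, which proves the upper bound.

**Step 3: Lower bound.** Take the sampler of Lemma 1, and let $\delta'=\delta-\gamma$ and $\nu=2\lfloor k/2\rfloor/k$. Choose $a\in\{-1,0,1\}^k$ uniformly among the vectors with $\lfloor k/2\rfloor$ entries of each sign. Apply (2) with $h=\delta'a$ and $f(z)=a_z$. Since $\sum_zp_za_z=\nu\delta'$,
$$2(\epsilon+\Lambda+\gamma)\ge\nu\delta'-\mathbb E_qa_Z-\delta'\,\mathbb E_q\Big[a_Z\sum_za_zN_z\Big]-\tfrac43m(b+\gamma)\delta^2.$$

Now average over $a$. We have $\mathbb Ea_z=0$, $\mathbb Ea_z^2=\nu$, and $\mathbb Ea_za_{z'}=-\nu/(k-1)$ for $z\ne z'$. The first expectation on the right vanishes, and the second becomes
$$\nu\,\mathbb E_q\frac{kN_Z-M}{k-1}.$$
The count $N_Z$ is at most the sum of the maximum loads of the batches drawn. By Wald's identity, the last display is at most $\nu G\,\mathbb E_qT\le\nu G(b+\gamma)$.

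Letting $\gamma\to0$ gives $\epsilon\ge(1-bG)\Delta-bm\delta^2-\Lambda$. Letting $L\to\infty$ gives the bound on $\epsilon^*(b)$. $\square$

### A.3 A Second-Order Inequality

For $\theta\in\mathbb R^k$, let $p^\theta_z\propto q_ze^{\theta_z}$, $\tau^\theta=\tau(p^\theta)$ and $v^\theta_z=\tau^\theta_z(1-\tau^\theta_z)$. Writing $\partial_z=\partial/\partial\theta_z$, we have
$$\partial_z\tau_z^\theta=v_z^\theta,\qquad\partial_z^2\tau_z^\theta=v_z^\theta(1-2\tau_z^\theta). \tag{3}$$
If $\|\theta\|_\infty\le\eta\le\delta/4$, the probability of any set changes by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Hence $p^\theta\in\mathcal P_{3\delta/4}$, and
$$v_z^\theta\ge e^{-4\eta}v_z,\qquad p^\theta_z(1-p^\theta_z)\le e^{4\eta}q_z(1-q_z). \tag{4}$$

**Lemma 2.** *Let $(\epsilon,b,\alpha)$ be achievable, $0<\eta\le\delta/4$, and $a\in[0,2]^k$. Put $\kappa=\max_za_z^2q_z(1-q_z)$ and $j=2+\lceil\log k\rceil$. Then*
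$$\alpha+e^{4\eta}\kappa mb\ \ge\min_{\|\theta\|_\infty\le\eta}\sum_zv^\theta_z\big(2a_z-a_z^2(1-2\tau_z^\theta)\big)-\frac{900\,\epsilon j^2}{\eta^2}.$$

*Proof.* By Lemma 1 and the limit $\gamma\to0$, it suffices to treat a bounded sampler that attains $(\epsilon,b,\alpha)$ on $\mathcal P_{3\delta/4}$.

**Step 1: A differential inequality.** Let $X_z=N_z-Mp^\theta_z$. Differentiating the probability of each sample sequence gives
$$\partial_zQ_z=\mathbb E[\mathbf 1_{Z=z}X_z],\qquad\partial_z^2Q_z=\mathbb E\big[\mathbf 1_{Z=z}\big(X_z^2-Mp_z^\theta(1-p_z^\theta)\big)\big]. \tag{5}$$
Since $X_z=0$ when $M=0$, we have $2a_zX_z-a_z^2X_z^2\le\mathbf 1_{M>0}$. With $\mathcal D_z=2a_z\partial_z-a_z^2\partial_z^2$, equations (4) and (5) yield
$$\mathcal D_zQ_z\le\Pr(Z=z,\,M>0)+e^{4\eta}\kappa\,\mathbb E[M\mathbf 1_{Z=z}].$$
The events $\{Z=z\}$ are disjoint, so summing over $z$ counts each sample only once:
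$$\sum_z\mathcal D_zQ_z\le\alpha+e^{4\eta}\kappa mb. \tag{6}$$

**Step 2: Bounding the effect of the error.** Let $e_z=Q_z-\tau_z^\theta$, so that $\sum_z|e_z|\le2\epsilon$. Draw $\theta_z=\eta\omega_z$, where the $\omega_z$ are independent with density $f(x)\propto(1-x^2)^j$ on $[-1,1]$. Both $f$ and $f'$ vanish at the endpoints, and
$$|f'/f|\le\frac{2j}{1-x^2},\qquad|f''/f|\le\frac{4j^2}{(1-x^2)^2}.$$
Integrating the $z$th term by parts in $\theta_z$, we obtain
$$\Big|\mathbb E\sum_z\mathcal D_ze_z\Big|\le\frac{20j^2}{\eta^2}\,\mathbb E\sum_z\frac{|e_z|}{(1-\omega_z^2)^2}\le\frac{40\epsilon j^2}{\eta^2}\,\mathbb E\max_z(1-\omega_z^2)^{-2}.$$
Since $\int_{-1}^1(1-x^2)^jdx\ge2/(j+1)$, we have $\mathbb E(1-\omega_z^2)^{-j}\le j+1$. By Jensen's inequality, the expected maximum is at most $(k(j+1))^{2/j}\le3e^2$.

Averaging (6) over $\theta$ and using (3) completes the proof. $\square$

### A.4 Proof of Theorem 2

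In Steps 1 and 2, let $\eta=\delta/4\le1/16$.

**Step 1: The lower bound in terms of $S$.** Apply Lemma 2 with $a_z=\min\{1,(mq_z)^{-1/2}\}$ and $\alpha\le b$. Then $\kappa\le1/m$ and $2a_z-a_z^2(1-2\tau^\theta_z)\ge a_z$. By (4),
$$(1+e^{4\eta})\,b\ge e^{-4\eta}S-900\,\epsilon j^2/\eta^2.$$
As $e^{1/4}(1+e^{1/4})<3$, this proves the bound on $b^*(\epsilon)$.

**Step 2: The other two terms of $\Phi$.** Let $\epsilon=0$. Take a bounded sampler with error $\gamma$ and cost $b+\gamma$ on $\mathcal P_{3\delta/4}$.

The probability $o_z=\Pr(Z=z,T=0)$ does not depend on $p$. Set $\theta_z=-\eta$ and all other coordinates to zero. By (3) and (4), $o_z\le\tau_z-\eta e^{-4\eta}v_z+\gamma$. Therefore
$$b+\gamma\ge1-\sum_zo_z\ge\eta e^{-4\eta}\sum_zv_z-k\gamma.$$

Next, (5) and Wald's identity give $\partial_zQ_z\le\mathbb EN_z\le e^{2\eta}q_zm(b+\gamma)$. Integrating over $\theta_z\in[0,\eta]$, with the other coordinates zero, gives
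$$\eta e^{-4\eta}v_z-2\gamma\le\eta e^{2\eta}q_zm(b+\gamma).$$
Let $\gamma\to0$. Together with Step 1, these inequalities show that $b^*(0)\ge c\Phi$.

**Step 3: Constructing Coin.** We use Theorem 1 of Huber (2016):

> Given $K>1$ and $\zeta\in(0,1)$, one can convert a coin of unknown bias $x\le(1-\zeta)/K$ into an exact coin of bias $Kx$, using at most $9.5K/\zeta$ tosses in expectation.

For $K\le1$, one toss and an independent thinning suffice.

Let $2\delta\le t\le1/2$. A target sample provides a coin of bias $p_z$, which we transform in three stages.

1. Multiply by $1/(2q_z)$. The new bias is $(1+h_z)/2\le5/8$.
2. Complement, then multiply by $2/(1+t)$. The new bias is $(1-h_z)/(1+t)\le1-t/3$.
3. Complement, then multiply by $(1+t)/(2t)$. The new bias is $(t+h_z)/(2t)\le3/4$.

The stages use $O(1/q_z)$, $O(1/t)$ and $O(1/t)$ tosses of their respective inputs in expectation. By Wald's identity, $\mathrm{Coin}(z,t)$ uses $O(1/(q_zt^2))$ target samples. Drawing these in fresh batches of $m$ costs
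$$O\big(1+1/(mq_zt^2)\big) \tag{7}$$
fallbacks in expectation.

**Step 4: Constructing Propose.** Write $u_z=\tau_z(1+h_z)$ and $U=\sum_zu_z\ge3/4$, so that $\tau_z(p)=u_z/U$.

For a group $\{z\}$ with $mq_z\ge4$, yield $z$ outright with probability $(1-t_z)/(1+t_z)$. Otherwise, toss $\mathrm{Coin}(z,t_z)$ and yield $z$ on heads. The total probability of $z$ is $(1+h_z)/(1+t_z)=u_z/\lambda_{\{z\}}$. Here $mq_zt_z^2\ge1$, so by (7) the weight of the group times its expected cost is $O(\tau_zt_z)$.

For the group $\mathcal L$, let $\omega=\max_{z\in\mathcal L}\tau_z/q_z$, and note that $\omega\ge\tau(\mathcal L)$. A *thinned draw* samples $z\sim p$ and keeps it with probability $\mathbf 1_{z\in\mathcal L}\,\tau_z/(q_z\omega)$. It thus produces each $z\in\mathcal L$ with probability $u_z/\omega$.

Multiply the coin "the draw was kept" by $\omega/(2\tau(\mathcal L))$. The new bias is $u(\mathcal L)/\lambda_{\mathcal L}\le5/8$. On tails, miss. On heads, make fresh thinned draws until one is kept, and yield it. This yields $z$ with probability $u_z/\lambda_{\mathcal L}$. Both stages use $O(\omega/\tau(\mathcal L))$ samples in expectation, so the weight times the expected cost is $O(\tau(\mathcal L)+\omega/m)$.

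**Step 5: Exactness.** The weight of *Accept* is nonnegative. This is clear if $g=1$. Otherwise $\tau_1>7/8$, and
$$g\tau_1(1-t_1)\ge\tfrac72(1-\tau_1)\ge\lambda.$$

In one iteration of line 2, each $z\ne1$ is returned with weight $u_z$. The misses have total weight $\lambda-(U-u_1)$. So meaning $1$ is returned with weight
$$(1-g)(\lambda-U+u_1)+g\tau_1(1-t_1)-(1-g)\lambda+g\tau_1(t_1+h_1)=gU-(U-u_1).$$
The returning weights sum to $gU>0$, so the loop ends almost surely. The algorithm outputs each $z\ne1$ with probability $g\cdot u_z/(gU)=\tau_z(p)$, and is therefore lossless.

**Step 6: Cost.** The loop is entered with probability $g$, and its iterations are independent. By Wald's identity, the expected cost is $1/U$ times the sum, over the options, of weight times expected cost.

For $z\ne1$ we have $\tau_z\le1/2$, and hence $\tau_z\le2v_z$. For $z\in\mathcal L$ we also have $\min\{1,(mq_z)^{-1/2}\}\ge1/2$. By Step 4, the groups contribute $O(\Phi)$.

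*Accept* costs nothing. Since $g\tau_1\le8v_1$, equation (7) shows that *Check* contributes
$$O\Big(v_1t_1+\frac{v_1}{mq_1t_1}\Big).$$
This is $O(v_1t_1)$ if $mq_1\ge4$, and $O(v_1/(mq_1))$ otherwise. In both cases it is $O(\Phi)$. $\square$

### A.5 Proof of Theorem 3

**Step 1: Lower bounds.** It suffices to treat $\alpha\in(0,1]$, since a triple with $\alpha=0$ would remain achievable for every positive $\alpha$. Apply Lemma 2 with $\epsilon=0$ and $a_z=k\alpha/(k-1)$, so that $\kappa=\alpha^2/(k-1)$. Letting $\eta\to0$ gives
$$\alpha+\frac{\alpha^2mb}{k-1}\ge2\alpha-\frac{\alpha^2(k-2)}{k-1}.$$
This rearranges to $\alpha(mb+k-2)\ge k-1$.

Taking $\alpha=\min\{b,1\}$ gives $b(mb+k-2)\ge k-1$. This implies $b\ge(k-1)/(m+k-2)$. For fixed $k$ and $m\to\infty$, it also implies $b\ge(1-o(1))\sqrt{(k-1)/m}$, which is the lower bound in (b).

**Step 2: Symmetric rules.** Let $k\ge3$. Consider a rule that draws one batch and treats all meanings symmetrically, and call its output law $F(p)$.

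On the hyperplane $\sum_zh_z=0$, the linear forms invariant under permutations fixing $z$ are the multiples of $h_z$. The invariant quadratic forms are spanned by $h_z^2$ and $\|h\|_2^2$. Since $\sum_zF_z=1$, there are constants $c_1,c_2$ with
$$kF_z=1+c_1h_z+c_2\big(h_z^2-\|h\|_2^2/k\big)+O(\|h\|^3).$$
Let $\sigma^2=m(k-1)/k^2$. Differentiate this expansion in $\theta_z$ at zero and compare with (5):
$$c_1=\frac k{k-1}\,\mathbb E_qX_Z,\qquad\frac{2(k-1)(k-2)}{k^2}\,c_2=\mathbb E_qX_Z^2-\sigma^2-\frac{k-2}k\,\mathbb E_qX_Z. \tag{8}$$

**Step 3: Cancelling the quadratic term.** Fix $\zeta\in(0,1/2)$. For $a\in\{1-\zeta,1+\zeta\}$, consider the rule that minimizes $|(N_z-m/k)/\sigma-a|$ over $z$, breaking ties uniformly.

Under $q$, as $m\to\infty$, the standardized counts converge jointly to $\sqrt{k/(k-1)}\,(\xi_z-\bar\xi)$, where the $\xi_z$ are independent standard normals. Their fourth moments stay bounded, so the second moment of the minimized distance converges too. As $k\to\infty$, both $\bar\xi$ and $\min_z|\xi_z-a|$ tend to zero in $L^2$. Hence, for large $k$ and then large $m$,
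$$\|X_Z/\sigma-a\|_{L^2}\le\zeta/2.$$

By (8), for large $m$ the two rules have $c_2$ of opposite signs, and both satisfy
$$c_1\ge(1-2\zeta)\sqrt{m/(k-1)}>1.$$
Some mixture of them has $c_2=0$ and obeys the same bound on $c_1$. Let $F$ now denote its output law, and set $\alpha_0=1/c_1$.

**Step 4: Removing the remainder exactly.** The vector $p-(1-\alpha_0)q-\alpha_0F(p)$ is a polynomial in $h_2,\dots,h_k$. It has no terms of degree below three, and its coordinates sum to zero. We can therefore write it as a finite sum
$$\sum_iA_i\,\mu_i(h)\,(\mathbf e_{z_i}-\mathbf e_1),$$
where $\mu_i$ is a monomial of degree $d_i\ge3$ and $\mathbf e_z$ is a unit vector. The coefficients $A_i$ do not depend on $\delta$.

Let $t=2\delta$. Read as a sign, $\mathrm{Coin}(z,t)$ has mean $h_z/t$. A product of $d_i$ independent such signs therefore has mean $\mu_i(h)/t^{d_i}$. The final algorithm takes one of the following branches.

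- With probability $\alpha_0$, run the rule $F$.
- For each $i$, with probability $2|A_i|t^{d_i}$, compute this product. Return $z_i$ if it equals the sign of $A_i$, and return $1$ otherwise.
- Return $z$ without a fallback, with probability equal to coordinate $z$ of
$$(1-\alpha_0)q-\sum_i|A_i|t^{d_i}(\mathbf e_{z_i}+\mathbf e_1).$$

For small $\delta$, these probabilities are nonnegative, and they sum to one. Branch $i$ contributes
$$|A_i|t^{d_i}(\mathbf e_{z_i}+\mathbf e_1)+A_i\mu_i(h)(\mathbf e_{z_i}-\mathbf e_1)$$
to the output law, so the total is exactly $p$.

By (7), the expected cost is
$$\alpha_0+O_{k,m,\zeta}(t^3\cdot t^{-2})\le\frac1{1-2\zeta}\sqrt{\frac{k-1}m}+O_{k,m,\zeta}(\delta).$$
Choosing $\zeta$ small in terms of $\rho$, and $\delta$ small last, proves the upper bound in (b). $\square$
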